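\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\NP}{\mathsf{NP}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\dist}{d}

\title[Hardness of superpixel merging]
{Hardness of superpixel-based region merging using a divisibility argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We present a simpler proof of the theorem of Huang, Alpers, Chen and Lei
that deciding whether their superpixel merging model attains zero energy is
$\NP$-complete. All restrictions in their theorem are retained: two final
regions, two-bin histograms of equal mass, and a graph of treewidth at most
three arising from equally sized connected superpixels in a rectangle. The
reduction rests on one integer equation, which is read first modulo the
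number of superpixels and then over the integers. No Wasserstein distance is
evaluated and no mean is estimated. With a different image, the same proof
gives treewidth two, which is best possible unless $\mathsf P=\NP$.
\end{abstract}

\maketitle

\section{Introduction}

Region merging is a common approach to image segmentation. An image is cut
into superpixels, and neighboring regions are joined until a prescribed
number remains. The merges are usually chosen greedily, which raises the
question of whether an optimal sequence of merges could be found efficiently.

Huang, Alpers, Chen and Lei~\cite{HACL} studied this question for their SP
(superpixel) model, in which regions are compared through squared
$2$-Wasserstein distances. Their main complexity
result~\cite[Theorem~A.3]{HACL} states that recognizing instances of optimal
energy zero is $\NP$-complete, even under severe restrictions on the input.
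Their proof, the only one known to us, computes the distance between two-bin
histograms and then reduces from \textsc{Subset Sum}. Its key step attaches a
pendant vertex of very large weight to the graph, and shows by estimating
mean weights that this vertex must form a final region on its own.

We use divisibility in place of magnitude. If there are $m$ superpixels, one
of weight $1$ and all others of weight divisible by $m$, then no set
containing the first can be split into two parts of equal mean. The
exceptional superpixel can be an ordinary row of the image, so the pendant
vertex, the calibration of its weight, and the estimates all disappear.

This note provides the following.
\begin{itemize}
\item We give a short, self-contained proof of the full statement
of~\cite[Theorem~A.3]{HACL}. The only complexity result assumed is the
$\NP$-completeness of \textsc{Partition}.
\item We remove all transport computations, both from the reduction and from
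the proof of membership in $\NP$. The theorem therefore holds for every
nonnegative dissimilarity that vanishes exactly on equal histograms.
\item We lower the treewidth bound from three to two by changing only the
image, and observe that treewidth one is tractable.
\end{itemize}

Section~\ref{sec:notation} defines the model, and Section~\ref{sec:related}
records which ideas come from earlier work. Section~\ref{sec:proof} contains
the whole proof of the theorem, and Section~\ref{sec:conclusion} compares it
with the original. The refinement to treewidth two is proved in the appendix.

\section{Notation and mathematical background}\label{sec:notation}

Let $G=(V,E)$ be a graph with $m$ vertices. It is the \emph{region-adjacency
graph} of a partition of an image into superpixels if its vertices are the
superpixels and its edges are the pairs sharing a piece of boundary. A set of
vertices is \emph{connected} if it is nonempty and induces a connected
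subgraph. Adding a vertex to a graph raises its treewidth by at most one,
since the vertex can be put in every bag of a tree decomposition.

\subsection{Histograms}
Each vertex $i$ carries a nonzero count vector $C_i\in\mathbb Z_{\geq0}^2$,
whose \emph{mass} is $\|C_i\|_1$. The two bins lie at $0$ and $1$. The
normalized histogram of a nonempty set $S\subseteq V$ is
\[
v_S=\frac{\sum_{i\in S}C_i}{\sum_{i\in S}\|C_i\|_1}.
\]

\subsection{Optimal transport}
For normalized histograms $v,v'$, the squared $2$-Wasserstein distance
$\dist^2(v,v')$ is the minimum of $\sum_{x,y\in\{0,1\}}(x-y)^2p_{xy}$ over
nonnegative matrices $(p_{xy})$ with marginals $v$ and $v'$. It is
nonnegative. It vanishes if and only if $v=v'$, because the matrices of cost
zero are the diagonal ones. We use nothing else about $\dist^2$.

\subsection{The SP model}
Initially each vertex is a region with \emph{heterogeneity} $h=0$. A
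\emph{merge} replaces two current regions $A,B$ that are joined by an edge
with the region $A\cup B$, and sets $h(A\cup B)=\dist^2(v_A,v_B)$. Its cost is
\[
\dist^2(v_A,v_B)-h(A)-h(B).
\]
The \emph{energy} of a sequence of merges is the sum of their costs. We write
$\OPT_2(G,C)$ for the least energy of a sequence ending with two regions
($+\infty$ if there is none). The \emph{zero-threshold problem} asks whether
$\OPT_2(G,C)\leq0$. As in~\cite[Appendix~A]{HACL}, the input consists of $G$
and the vectors $C=(C_i)_{i\in V}$ written in binary; the masses are not tied
to the numbers of pixels.

\section{Related work and reductions}\label{sec:related}

\subsection{The reduction of Huang, Alpers, Chen and Lei}
Our proof keeps the overall plan of~\cite[Appendix~A]{HACL}. The following
ideas are taken from there: the telescoping of the energy, the encoding of
signed weights by two-bin histograms, an image made of rows and columns, two
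negative vertices that turn a number problem into a zero-sum split, and an
extra vertex that uses up one final region. What we need of them is proved
below.

\subsection{Number partitioning and equal averages}
\textsc{Partition} asks whether a given list of positive integers, written in
binary, has a sublist whose sum is half of the total. It is
$\NP$-complete~\cite{Karp}, \cite[Problem~SP12]{GJ}. Encoding it by two
vertices adjacent to all items is a standard device. For example, Hanaka,
Kiya, Maei and Ono~\cite[Theorem~4]{HKMO} used the graph of our appendix in
this way for hedonic games. Elkind and Orlin~\cite{EO} studied the hardness
of finding subsets with equal average; we do not use their results. That
equality of averages of integers imposes divisibility conditions on the sizes
of the sets is folklore.

\section{Proposed reduction}\label{sec:proof}

Call a connected set $R\subseteq V$ \emph{balanced} if it is a single vertex
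or the disjoint union of two connected sets $A,B$ with $v_A=v_B$. In the
second case we call $A,B$ \emph{halves} of $R$; their sizes may differ.

\begin{lemma}\label{lem:balanced}
We have $\OPT_2(G,C)\leq0$ if and only if $V$ can be partitioned into two
balanced sets.
\end{lemma}

\begin{proof}
The cost of a merge is the change it causes in the sum of $h$ over the
current regions, and this sum starts at zero. The energy is thus the sum of
$h$ over the final regions. It is at most zero exactly when each final region
is a single vertex or was formed by merging two regions with equal
histograms. All regions are connected, so the final regions are then
balanced.

Conversely, given a partition into two balanced sets, assemble each half by
merging along a spanning tree. Then merge each pair of halves, which are
adjacent because their union is connected. This sequence has energy zero.
\end{proof}

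\begin{theorem}[Huang, Alpers, Chen and Lei]\label{thm:main}
The zero-threshold problem is $\NP$-complete. It remains so if all count
vectors have the same mass, $G$ has treewidth at most three, and $G$ is the
region-adjacency graph of a rectangular pixel image divided into connected
superpixels of equal size.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:balanced}, two balanced sets and their halves form a
certificate. Checking it requires only connectivity tests and comparisons of
fractions of polynomial length, so the problem is in $\NP$.

\smallskip\noindent\emph{Construction.}
Let $b_1,\dots,b_\ell$, with $\ell\geq1$ and sum $2T$, be an instance of
\textsc{Partition}, and put $m=\ell+3$. After multiplying the instance by
$2m$, we may assume that $T$ and all $b_i$ are multiples of $m$.

In an image with $\ell+1$ rows and $\ell+3$ columns, take as superpixels the
two outer columns $s,t$ and the rows $0,1,\dots,\ell$ between them:
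\[
\begin{array}{|c|ccc|c|}
\hline
s&0&\cdots&0&t\\ \cline{2-4}
s&1&\cdots&1&t\\ \cline{2-4}
\vdots&&\vdots&&\vdots\\ \cline{2-4}
s&\ell&\cdots&\ell&t\\ \hline
\end{array}
\]
These are $m$ rectangles of $\ell+1$ pixels each. Their graph $G$ is a path
together with two vertices $s,t$ adjacent to all of it, so its treewidth is
at most three. Assign the weights
\[
w_0=1,\qquad w_i=b_i\quad(1\leq i\leq\ell),\qquad w_s=w_t=-T,
\]
and give each $i\in V$ the nonnegative count vector $C_i=(2T-w_i,\,2T+w_i)$
of mass $4T$. This takes polynomial time. With $w(S)=\sum_{i\in S}w_i$, the
second entry of $v_S$ is $\frac12+w(S)/(4T|S|)$. Hence $v_A=v_B$ means that
$A$ and $B$ have the same mean weight, that is,
\begin{equation}\label{eq:key}
|B|\,w(A)=|A|\,w(B).
\end{equation}

\smallskip\noindent\emph{From a solution to balanced sets.}
Suppose that $\{1,\dots,\ell\}$ splits into sets $I,J$ of weight $T$ each.
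Then $I\cup\{s\}$ and $J\cup\{t\}$ are connected and have weight zero, so
they are halves of the connected set $V\setminus\{0\}$. Thus $\{0\}$ and
$V\setminus\{0\}$ are balanced.

\smallskip\noindent\emph{From balanced sets to a solution.}
Suppose that $V$ is partitioned into two balanced sets. If the one containing
the vertex $0$ had halves $A,B$, with $0\in A$, then \eqref{eq:key} would give
\[
|B|\equiv0\pmod m,
\]
although $0<|B|<m$. So the two sets are $\{0\}$ and $V\setminus\{0\}$. The
latter has weight zero and its halves have equal means, so each half has
weight zero. Each half therefore contains a vertex of negative weight, and
hence exactly one of $s,t$. The $b_i$ in either half thus sum to $T$.

By Lemma~\ref{lem:balanced}, the \textsc{Partition} instance is solvable if
and only if $\OPT_2(G,C)\leq0$.
\end{proof}

Both proofs remain valid, word for word, if $\dist^2$ is replaced by any
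nonnegative function of two normalized histograms that vanishes exactly when
they agree. Moreover, the two directions of the reduction use only one
property of $G$: both $s$ and $t$ are adjacent to each of $0,\dots,\ell$.
Choosing another image with this property gives the exact treewidth
threshold.

\begin{proposition}\label{prop:two}
Theorem~\ref{thm:main} remains true with treewidth at most two in place of
three. On graphs of treewidth at most one, the zero-threshold problem is
solvable in polynomial time.
\end{proposition}

Appendix~\ref{app:two} describes the image and the algorithm.

\section{Conclusion}\label{sec:conclusion}

The hardness of the SP model comes from splitting a connected set into two
connected parts of equal mean, and does not depend on the geometry of optimal
transport. Table~\ref{tab:compare} lists the steps of the original proof that
have been removed or replaced. Like the original reduction, ours uses large
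binary counts and so establishes $\NP$-hardness in the weak sense. The
running-time and recovery results of~\cite{HACL} concern the greedy algorithm
and are not treated here.

\begin{table}[ht]
\centering\small
\begin{tabular}{lp{0.36\linewidth}p{0.27\linewidth}}
\toprule
Step & Proof in \cite{HACL} & Present proof\\
\midrule
Isolating one vertex & large calibrated weight; upper and lower bounds on
means & \eqref{eq:key} modulo $m$\\[2pt]
Value of the distance & lemma using the quantile formula & not needed\\[2pt]
Graph & extra pendant vertex; explicit tree decomposition & a path and two
vertices\\[2pt]
Decoding a solution & two cases & one case\\[2pt]
Membership in $\NP$ & exact energy of a merge sequence & connectivity and at
most two equality tests\\
\bottomrule
\end{tabular}
\medskip
\caption{Comparison of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

\appendix

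\section{Complexity for treewidth at most two}\label{app:two}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Keep the weights and count vectors from the proof of Theorem~\ref{thm:main},
and put $q=\ell+1$. Form a rectangular image by placing $q$ tiles, numbered
$0,\dots,\ell$, side by side. Each tile has $2q+4$ rows and $2q+1$ columns.
In tile $i$, give the bottom two rows to $t$, the top row and the rest of the
first column to $s$, and the remaining $(2q+1)\times2q$ rectangle to $i$.

Each tile contributes $2(2q+1)$ pixels to $s$ and the same number to $t$, so
every superpixel has $2q(2q+1)$ pixels. All superpixels are connected: $s$ is
a comb and the others are rectangles. Each of $0,\dots,\ell$ is adjacent to
both $s$ and $t$, so the reduction remains correct, and the image has
polynomial size. The teeth of the comb separate the rectangles
$0,\dots,\ell$ from one another. Deleting $s$ and $t$ therefore leaves a
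graph without edges, and $G$ has treewidth at most two.

A graph of treewidth at most one is a forest. A partition into two balanced
sets, refined into halves, has at most four connected parts. In a forest at
most three edges run between such parts, and the parts are the components
left when these edges are deleted. It thus suffices to try all $O(m^3)$ sets
of at most three edges. Whenever at most four components remain, we test the
constantly many ways of grouping them into a certificate for
Lemma~\ref{lem:balanced}.
\end{proof}

\end{document}
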